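\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{Definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{Detection capacity of multidetector networks\\ with false alarms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of \(n\) detectors is polled, one detector per time slot, in order to detect a source. Detector \(i\) reports a \(1\) with probability \(p_i\), independently at each poll. Without the source, every \(p_i\) is at most a known number \(\theta\le 1/2\), and an alarm may be raised with probability at most \(\alpha\le 1/4\). With the source, some \(p_i\) exceeds \(\theta\), and the designer knows the values \(p_i\) but not which detector has which value.

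We determine the least expected detection time over all adaptive randomized schemes, up to absolute constant factors, for every such \(n,\theta,\alpha\) and configuration. At \(\theta=0\) our formula is a constant multiple of Ganesan's capacity \(1/p_{av}\). For \(\theta>0\) it contains an entropy of the detectors that lie \emph{below} \(\theta\). In bandit terms, the result gives the order-oblivious instance-wise sample complexity of finding a Bernoulli arm above a threshold, with any number of qualifying arms. Earlier general bounds for this problem were tight only up to polylogarithmic factors.

\vspace{0.1in}\noindent\textbf{Key words:} detection capacity, multidetector network, false alarms, gap entropy, 1-identification.
\end{abstract}

\section{Introduction}

\subsection*{Model Description}
There are \(n\) detectors, and a \emph{configuration} is a vector \(p=(p_1,\ldots,p_n)\in[0,1]^n\). One detector is polled in each time slot. When detector \(i\) is polled, it returns \(1\) with probability \(p_i\) and \(0\) otherwise, independently of the past.

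Ganesan (2017) studied this model under the assumption that a single \(1\) proves the presence of the source. For large networks with independent and identically distributed (i.i.d.) \(p_i\) of mean \(p_{av}\), he found that the detection capacity is \(1/p_{av}\). He also showed that schemes attaining it must, asymptotically, avoid polling a detector twice.

Real detectors also respond to noise, whose level is not known exactly (Tandra and Sahai (2008)). We therefore fix \(\theta\in[0,1/2]\) and say that the source is \emph{absent} if \(p\in[0,\theta]^n\) and \emph{present} otherwise. The case \(\theta=0\) is the noiseless model. For \(\theta>0\), repeated polling can be indispensable. In the i.i.d.\ model, a scheme that never repeats a detector sees independent bits of mean \(p_{av}\), and if \(p_{av}\le\theta\) these could have come from a network with no source.

\subsubsection*{Adaptive detection schemes}
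A \emph{detection scheme} chooses the detector for each slot using the earlier observations and its own random numbers. It raises an alarm at a stopping time \(T\in\{0,1,\ldots,\infty\}\). We write \(\PP_p\) and \(\EE_p\) for probability and expectation under the configuration \(p\). The scheme is \emph{\(\alpha\)-reliable} if
\[
\PP_q(T<\infty)\le\alpha\qquad\text{for every }q\in[0,\theta]^n .
\]

\subsection*{Detection Capacity}
Since the position of the source is unknown, we do not know which detectors receive it well. We express this by a uniformly random permutation \(\sigma\) of the coordinates of \(p\).

\begin{Definition}
Suppose that \(\max_i p_i>\theta\). The detection capacity of \(p\) is
\[
T_{cap}(p,\alpha)=\inf\ \frac1{n!}\sum_{\sigma}\EE_{\sigma p}T,
\]
the infimum being over all \(\alpha\)-reliable schemes.
\end{Definition}

Thus the scheme may be tuned to the unordered list of values \(p_i\), but it must be reliable under every source-free configuration.

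Let \(\kl(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}\in[0,\infty]\). The \emph{level} of \(x\in[0,1]\) is
\[
\ell(x)=\min\{r\in\{1,2,\ldots\}:\ |x-\theta|>2^{-r}\theta\},
\]
with \(\ell(\theta)=\infty\). The level of a detector is the level of its probability. Let \(n_r\) be the number of detectors of level \(r\) with \(p_i<\theta\).

For an integer \(R\ge1\), divide the detectors into \(R\) classes. For \(r<R\), class \(r\) consists of these \(n_r\) detectors, and class \(R\) consists of all the remaining ones. Let \(h_r^R\) be \(4^r\) times the size of class \(r\), and put
\begin{equation}\label{HW}
H_R=\sum_{r=1}^R h_r^R,\qquad W_R=\sum_{r=1}^R h_r^R\,\ln\frac{eH_R}{h_r^R},
\end{equation}
omitting empty classes. So \(W_R/H_R\) is one plus the entropy of the probability vector \((h_r^R/H_R)_r\). Finally, let \(\Sigma(x)=\sum_{i:\,p_i\ge x}p_i\) and
\begin{equation}\label{Psi}
\Psi(p,\alpha)=\min_{x\in\{p_1,\ldots,p_n\},\ x>\theta}
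\left\{\frac{W_{\ell(x)}}{\Sigma(x)}+\frac{\ln(1/\alpha)}{\kl(x,\theta)}\right\}.
\end{equation}
The first term accounts for finding a detector of strength at least \(x\), and the second for confirming it.

\begin{Theorem}\label{main}
There are absolute constants \(c,C>0\) such that, for all \(n\ge1\), \(\theta\in[0,1/2]\), \(\alpha\in(0,1/4]\) and \(p\in[0,1]^n\) with \(\max_ip_i>\theta\),
\begin{equation}\label{maineq}
c\,\Psi(p,\alpha)\le T_{cap}(p,\alpha)\le C\,\Psi(p,\alpha).
\end{equation}
More precisely, the following hold.

\noindent\((i)\) Every \(\alpha\)-reliable scheme satisfies
\(\frac1{n!}\sum_\sigma\PP_{\sigma p}\big(T\le 2c\Psi(p,\alpha)\big)\le\frac12.\)

\noindent\((ii)\) There is a scheme, depending on \(\theta\), \(\alpha\) and the unordered values of \(p\), with \(\EE_{\sigma p}T\le C\Psi(p,\alpha)\) for every \(\sigma\). It names a detector when it raises the alarm. Under every \(q\in[0,1]^n\), the probability that it names a detector with \(q_i\le\theta\) is at most \(\alpha\).
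\end{Theorem}

For \(\theta=0\) we have \(\ell(x)=1\) and \(\kl(x,0)=\infty\) for all \(x>0\). Since \(W_1=4n\), this gives \(\Psi=4n/\sum_ip_i\), the noiseless capacity up to a constant factor.

The formula depends only on the proportions of detectors taking each value. It therefore defines \(\Psi(G,\alpha)\) for every finitely supported law \(G\) on \([0,1]\) with some mass above \(\theta\).

\begin{Corollary}\label{iid}
Fix \(\theta\in[0,1/2]\), \(\alpha\in(0,1/4]\) and such a law \(G\), and let \(P_1,P_2,\ldots\) be i.i.d.\ with law \(G\). Almost surely, all limit points of \(T_{cap}((P_1,\ldots,P_n),\alpha)\) as \(n\to\infty\) lie between \(c\Psi(G,\alpha)\) and \(C\Psi(G,\alpha)\). The upper bound is achieved by schemes depending only on \(n,\theta,\alpha\) and \(G\).
\end{Corollary}

To see the effect of the entropy, take \(\theta=1/2\). Order the detectors so that \(p_1\ge\cdots\ge p_n\), write \(\Delta_j=p_j-1/2\), and put
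\[
\Psi_0=\min_{j:\,\Delta_j>0}\left\{\frac1j\sum_{i=1}^n\frac1{\max(\Delta_j,-\Delta_i)^2}+\frac{\ln(1/\alpha)}{\Delta_j^2}\right\}.
\]
The symbol \(\asymp\) denotes equality up to absolute constant factors.

\begin{Corollary}\label{half}
Let \(\theta=1/2\), \(\alpha\in(0,1/4]\) and \(p_1>1/2\). Then, with absolute constants,
\[
c\,\Psi_0\le T_{cap}(p,\alpha)\le C\,\Psi_0\ln\ln(n+16).
\]
For \(\alpha=1/4\), there are configurations with \(n\to\infty\) for which \(T_{cap}\asymp\Psi_0\ln\ln n\). If no \(p_i\) is below \(1/2\), then
\begin{equation}\label{nobelow}
T_{cap}(p,\alpha)\asymp\min_{j:\,\Delta_j>0}\frac{n/j+\ln(1/\alpha)}{\Delta_j^2}.
\end{equation}
\end{Corollary}

In particular, the contributions of detectors of different strengths need not add up, as they do when \(\theta=0\). If \(\Delta_j=\Delta_1/\sqrt j\) for all \(j\le n\), then \(\sum_j\Delta_j^2\) is of order \(\Delta_1^2\ln n\). Yet by (\ref{nobelow}) the capacity has the same order as when only the first detector senses the source.

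The problem of finding one arm above a known threshold is called \emph{1-identification} in the bandit literature. For \(\theta>0\), Theorem~\ref{main} also determines its complexity on every Bernoulli instance having such an arm; see the end of Section~\ref{pf}. Populations with two values were studied by Lai, Poor, Xin and Georgiadis (2011), Malloy, Tang and Nowak (2013), Chandrasekaran and Karp (2014), and Jamieson, Haas and Recht (2016). Kaufmann, Koolen and Garivier (2018) and Degenne and Koolen (2019) treat a fixed instance as \(\alpha\to0\), where the cost of the search disappears. Non-asymptotic bounds are due to Katz-Samuels and Jamieson (2020) and Li and Cheung (2025, 2026).

The closest work is Li and Cheung (2026), who propose a quantity equivalent to \(\Psi_0\) as the complexity measure. For Gaussian arms of which \(m\) qualify, their lower bound loses a factor \(\ln^2(m+1)\) in the search term and assumes \(\alpha<\min(10^{-8},1/(64m^2))\). Their algorithm loses a factor polynomial in \(\ln n\) and the \(\ln(1/\Delta_j)\). For Bernoulli arms, our results remove both the loss in the lower bound and the restriction of \(\alpha\) in terms of \(m\). They also show that \(\Psi_0\) does not have the right order in general, and identify the quantity that does. Their algorithm is not tuned to the instance, whereas ours is. We do not claim that a single scheme attains \(\Psi\) for all configurations.

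The entropy in (\ref{HW}) is a version of the \emph{gap entropy} introduced for best arm identification by Chen and Li (2016); see Chen, Li and Qiao (2017) and Yao, Zhao and Zhou (2026). Our permutation-averaged benchmark is the one used there. That problem has a single correct answer. Here each qualifying detector may be examined closely with only a small probability, and these probabilities must be summed over all levels without logarithmic loss. Lemma~\ref{key} and the mixture in Section~\ref{pf} accomplish this. We borrow the exchange of two arms in a symmetrized scheme from Simchowitz, Jamieson and Recht (2017), the counting of nearly disjoint sampling windows from Chen and Li (2015), and the use of thresholding in stages from Malloy, Tang and Nowak (2013).

Section~\ref{prelim} contains the auxiliary estimates. Theorem~\ref{main} and its corollaries are derived from them in Section~\ref{pf}.

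\section{Preliminary estimates}\label{prelim}
From now on \(c\) and \(C\) are positive absolute constants that may change from line to line, and \(a\wedge b=\min(a,b)\). We use the standard bounds
\begin{equation}\label{klb}
\frac{(x-y)^2}{2\max(x,y)}\le\kl(x,y)\le\frac{(x-y)^2}{y(1-y)}.
\end{equation}
Under any scheme, the likelihood ratio of two configurations at a bounded stopping time is the product of the likelihood ratios of the polls made so far.

\subsection*{The scanning cost \(W_R\)}
By Gibbs' inequality,
\begin{equation}\label{var}
W_R=\min\Big\{\sum_{r=1}^Rh_r^R\ln\frac e{w_r}:\ w_r\ge0,\ \sum_rw_r\le1\Big\}.
\end{equation}

\begin{Lemma}\label{Wlem}
For \(1\le R\le R'\) we have \(W_R\le W_{R'}\le5\cdot4^{R'-R}W_R\).
\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{Wlem}]
We have \(h_R^R\le h_R^{R+1}+h_{R+1}^{R+1}\). Merging the last two weights in (\ref{var}) therefore gives \(W_R\le W_{R+1}\).

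For the second bound, let \(w\) be optimal for \(W_R\). In (\ref{var}) for \(W_{R'}\), use the weights \(w_r/2\) for \(r<R\) and \(2^{r-R'-2}\) for \(R\le r\le R'\). The classes \(r<R\) contribute at most \(2W_R\). Each of the other \(4^{-R}h_R^R\) detectors contributes \(4^r(1+(R'-r+2)\ln2)\le3\cdot4^{R'}\), where \(r\) is its class. Since \(h_R^R\le W_R\), the bound follows.
\end{proof}

\subsection*{Depth of a detector}
Call a scheme \emph{symmetric} if it begins by relabelling the detectors uniformly at random. Permuting the configuration then only permutes the labels in the law of the polling record.

In this subsection we fix a symmetric scheme making exactly \(t\) polls, a configuration \(q\), and a detector \(z\) with \(q_z=\theta\). We write \(\PP=\PP_q\) and \(\EE=\EE_q\), and let \(N_i\) be the number of polls of detector \(i\). Our aim is to show that a close examination of \(z\) forces the scheme to spend time on all the other detectors.

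\begin{Lemma}\label{start}
With \(\bar q=\max_iq_i\), we have \(\EE[N_z\wedge(1/\bar q)]\le14t/n\).
\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{start}]
If \(\bar q=0\), then \(\EE N_z=t/n\) by symmetry. Otherwise put \(U=\lfloor1/(2\bar q)\rfloor+1\), and fix \(a\ne z\) and \(1\le u\le U\). Let \(A\) be the event that \(z\) is chosen for the \(u\)th time at a moment when \(a\) has had fewer than \(u\) polls and neither has returned a \(1\).

Exchanging \(q_z\) and \(q_a\) multiplies the probability of \(A\) by at least \((1-\bar q)^{U-1}\ge1/2\). By symmetry, the probability of \(A\) after the exchange is at most \(\PP(N_a\ge u)\). Hence \(\PP(A)\le2\PP(N_a\ge u)\).

Suppose that \(N_z\ge u\), that \(N_a<u\) and that \(A\) fails. Then \(u\ge2\), and a \(1\) was returned by \(a\) or in the first \(N_z\wedge U\) polls of \(z\). The latter event has probability at most \(\bar q(\EE N_a+\EE[N_z\wedge U])\). Summing over \(u\) and using \((U-1)\bar q\le1/2\), we get
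\[
\EE[N_z\wedge U]\le3\EE N_a+\tfrac12\big(\EE N_a+\EE[N_z\wedge U]\big).
\]
Thus \(\EE[N_z\wedge U]\le7\EE N_a\), which also holds for \(a=z\). Average over \(a\) and use \(1/\bar q\le2U\).
\end{proof}

Assume \(\theta>0\) for the rest of the subsection. Let \(S_i(u)\) be the number of ones in the first \(u\) polls of \(i\), minus \(\theta u\). Define the \emph{depth} of \(i\) by
\[
V_i(u)=\max_{v\le u}\max\big(\theta v,\,S_i(v)^2\big),\qquad V_i=V_i(N_i).
\]
The term \(S_i^2\) allows us to compare events of arbitrarily small probability at the cost of a constant factor.

For \(|\gamma|\le1/2\), let \(\Lambda_i(\gamma,u)\) be the likelihood ratio of \(\theta(1+\gamma)\) against \(\theta\) for the first \(u\) polls of \(i\). Its logarithm equals \(\beta S_i(u)-u\,\kl(\theta,\theta(1+\gamma))\), where \(\beta=\ln(1+\gamma)-\ln(1-\frac{\gamma\theta}{1-\theta})\). Since \(\theta\le1/2\), we obtain from (\ref{klb}) that
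\begin{equation}\label{LR}
\kl(\theta,\theta(1+\gamma))\le8\gamma^2\theta,\qquad
|\ln\Lambda_i(\gamma,u)|\le4|\gamma S_i(u)|+8\gamma^2\theta u .
\end{equation}
A value of level at least \(r\ge2\) has the form \(\theta(1+\gamma)\) with \(|\gamma|\le2^{1-r}\). Up to and including the poll at which the depth first reaches \(4^r\), we have \(\theta u\le2\cdot4^r\) and \(|S_i(u)|\le2\cdot2^r\). During that period,
\begin{equation}\label{box}
|\ln\Lambda_i(\gamma,u)|\le80\qquad\text{for }|\gamma|\le2^{1-r}.
\end{equation}

For a detector \(a\) of level at least \(2\), let \(M_a=\max_{u\le N_a}|S_a(u)-(q_a-\theta)u|\). This is the maximum modulus of a martingale indexed by the time slots, so Doob's inequality gives
\begin{equation}\label{doob}
\EE M_a^2\le4q_a\EE N_a\le6\theta\,\EE N_a .
\end{equation}

\begin{Lemma}\label{depth}
Let \(a\) have level \(\ell\in[2,\infty]\), and let \(2\le r\le\ell\) be an integer. Then
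\begin{equation}\label{d1}
\PP(V_a\ge4^r)\ge c_1\PP(V_z\ge4^r),
\end{equation}
where \(c_1=(1+e^{160})^{-1}\), and
\begin{equation}\label{d2}
\EE[V_a\wedge4^\ell]\le16\,\theta\,\EE N_a .
\end{equation}
\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{depth}]
For (\ref{d1}) we may assume \(a\ne z\). Stop when one of \(a,z\) reaches depth \(4^r\). By (\ref{box}), exchanging \(q_a\) and \(q_z\) changes the likelihood of the stopped record by a factor at most \(e^{160}\). By symmetry, the probability that \(z\) reaches this depth first is at most \(e^{160}\) times the probability that \(a\) does. One of the two happens whenever \(V_z\ge4^r\), which proves (\ref{d1}).

Next, \(V_a\le\theta N_a+2M_a^2+8\cdot4^{-\ell}(\theta N_a)^2\). The last term vanishes if \(\ell=\infty\). Otherwise its minimum with \(4^\ell\) is at most their geometric mean \(\sqrt8\,\theta N_a\). Now (\ref{d2}) follows from (\ref{doob}).
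\end{proof}

The next lemma shows that only a limited number of levels can be dismissed cheaply. The bound does not depend on \(s\).

\begin{Lemma}\label{count}
Let \(s>0\) and \(\lambda\ge1\), and let \(J\) be a finite set of integers \(r\ge2\). Suppose that for each \(r\in J\) there is a detector \(a_r\) of level \(r\) with
\[
\PP(V_{a_r}\ge4^r)\ge s,\qquad\theta\,\EE N_{a_r}\le\lambda s4^r .
\]
Then \(\#J\le e^{C\lambda}\).
\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{count}]
Assume that \(J\) is nonempty, and let
\[
G_r=\{\theta N_{a_r}\le8\lambda4^r,\ M_{a_r}\le8\lambda2^r\}.
\]
By Markov's inequality and (\ref{doob}), \(\PP(G_r^c)\le s/8+6s/64\le s/4\). On \(G_r\) we have \(|S_{a_r}(u)|\le24\lambda2^r\) for all \(u\le N_{a_r}\). Using (\ref{LR}), we see that on \(G_r\),
\begin{equation}\label{onG}
V_{a_r}\le576\lambda^24^r,\qquad
|\ln\Lambda_{a_r}(\gamma,N_{a_r})|\le448\lambda\quad\text{for }|\gamma|\le2^{1-r}.
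\end{equation}

Put \(r_0=\min J\) and \(a=a_{r_0}\). Let \(q^*\) be \(q\) with the entry \(q_a\) replaced by \(\theta\). For \(r\in J\setminus\{r_0\}\), let \(q^r\) be \(q^*\) with the entries at \(a\) and \(a_r\) exchanged. Thus \(q^r\) gives the value \(\theta\) to \(a_r\) and the value \(q_{a_r}\) to \(a\), and otherwise agrees with \(q\).

The event \(\{V_{a_r}\ge4^r\}\cap G_r\cap G_{r_0}\) has \(\PP\)-probability at least \(s/2\). Both values given to \(a\) have level at least \(r_0\). So three applications of (\ref{onG}) show that the likelihood ratio of \(q^r\) against \(q\) is at least \(e^{-1344\lambda}\) on this event. By symmetry,
\[
\PP_{q^*}\big(4^r\le V_a\le576\lambda^24^r\big)
=\PP_{q^r}\big(4^r\le V_{a_r}\le576\lambda^24^r\big)\ge\tfrac s2\,e^{-1344\lambda}.
\]
These windows lie in \([4^{r_0},\infty)\), and each number belongs to at most \(1+\log_4(576\lambda^2)\) of them. On the other hand, stopping when \(a\) reaches depth \(4^{r_0}\) and using (\ref{box}) and (\ref{d2}), we get
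\[
\PP_{q^*}(V_a\ge4^{r_0})\le e^{80}\,\PP(V_a\ge4^{r_0})\le16e^{80}\lambda s .
\]
Sum over \(r\) and cancel \(s\) to finish the proof.
\end{proof}

We now come to the main estimate. The quantities \(n_r\), \(H_R\) and \(W_R\) in it are those of \(q\).

\begin{Lemma}\label{key}
Let \(R^*\ge2\) be an integer, and suppose that every entry of \(q\) above \(\theta\) has level at least \(R^*\). On the event \(E=\{V_z\ge16\}\), let \(\rho\) be the largest integer \(r\le R^*\) with \(V_z\ge4^r\). Then
\[
n\,\EE[\theta N_z\wedge1]+\EE[W_\rho;E]\le C\theta t .
\]
\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{key}]
Since \(\bar q\le3\theta/2\), Lemma~\ref{start} gives \(n\EE[\theta N_z\wedge1]\le21\theta t\). For \(2\le r\le R^*\), put \(s_r=\PP(V_z\ge4^r)\). Events involving \(\rho\) are understood to be subsets of \(E\), so that \(s_r=\PP(\rho\ge r)\).

We first prove that
\begin{equation}\label{EH}
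\EE[H_\rho;E]\le C\theta t .
\end{equation}
A detector \(a\) of level \(\ell\) contributes \(4^{\rho\wedge\ell}\) to \(H_\rho\). If \(\ell\ge2\), then by Lemma~\ref{depth},
\[
\EE[4^{\rho\wedge\ell};E]\le\sum_{r=2}^{\ell\wedge R^*}4^rs_r
\le\frac1{c_1}\sum_{r=2}^{\ell\wedge R^*}4^r\PP(V_a\ge4^r)
\le C\,\EE[V_a\wedge4^\ell]\le C\theta\,\EE N_a .
\]
These terms add up to at most \(C\theta t\). The detectors of level \(1\) contribute at most \(4ns_2\) in expectation. On \(E\), either \(\theta N_z\ge1\) or \(z\) returns a \(1\) in its first \(N_z\wedge\lfloor1/\theta\rfloor\) polls. Hence \(s_2\le2\EE[\theta N_z\wedge1]\le42\theta t/n\), and (\ref{EH}) follows.

To include the entropy, let \(I\) be the set of \(r\) with \(2\le r<R^*\), \(n_r>0\) and \(s_r>0\). For \(r\in I\), let \(a_r\) have the least expected number of polls among the \(n_r\) detectors of level \(r\) below \(\theta\). Put \(\lambda_r=\theta\,\EE N_{a_r}/(4^rs_r)\). Then
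\begin{equation}\label{sums}
\sum_{r\in I}4^rn_rs_r\lambda_r\le\theta t,\qquad
\sum_{r\in I}4^rn_rs_r\le\EE[H_\rho;E].
\end{equation}

Whenever \(s_r>0\), let \(b(r)=\lfloor\log_2(1/s_r)\rfloor\). This is nondecreasing in \(r\). Fix an integer \(b\ge0\), and apply Lemma~\ref{count} with \(s=c_12^{-b-1}\), as (\ref{d1}) permits. For every \(\lambda\ge1\), it shows that at most \(e^{C\lambda}\) indices \(r\in I\) have \(b(r)=b\) and \(\lambda_r\le\lambda\). Grouping these indices by the integer part of \(\lambda_r\), we find an absolute constant \(A\) such that
\begin{equation}\label{kraft}
\sum_{r\in I:\ b(r)=b}e^{-A(1+\lambda_r)}\le1\qquad\text{for every }b .
\end{equation}

Let \(2\le R\le R^*\) satisfy \(s_R>0\). Every nonempty class strictly between \(1\) and \(R\) has its index in \(I\). In (\ref{var}) take \(w_1=w_R=1/4\) and
\[
w_r=2^{\,b(r)-b(R)-2}\,e^{-A(1+\lambda_r)}\qquad(r\in I,\ r<R).
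\]
By (\ref{kraft}) these weights have sum at most \(1\). Therefore
\begin{equation}\label{WR}
W_R\le CH_R+C\sum_{r\in I,\ r<R}4^rn_r\big(\lambda_r+b(R)-b(r)\big).
\end{equation}

The event \(\{b(\rho)\ge b\}\) is either null or equal to \(\{\rho\ge r'\}\), where \(r'\) is the first index with \(s_{r'}\le2^{-b}\). So it has probability at most \(2^{-b}\). Consequently
\[
\EE[b(\rho)-b(r);\,\rho>r]\le\sum_{i\ge1}2^{-b(r)-i}\le2s_r .
\]
Put \(R=\rho\) in (\ref{WR}) and take expectations. This gives
\[
\EE[W_\rho;E]\le C\,\EE[H_\rho;E]+C\sum_{r\in I}4^rn_rs_r(\lambda_r+2),
\]
and the right side is at most \(C\theta t\) by (\ref{EH}) and (\ref{sums}).
\end{proof}

\subsection*{A confirmation test}
For achievability we need a test that is economical even on detectors lying strictly between \(\theta\) and the target value \(x\). The case \(\theta=0\) is allowed again.

\begin{Lemma}\label{test}
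Let \(\theta<x\le1\) and \(0<\eta<1\), and put \(u_x=x/(x-\theta)^2\). There is a test of a single detector, of unknown probability \(v\), with the following properties. The probability \(\pi(v)\) of passing is at most \(\eta\) for \(v\le\theta\), and at least \(7/8\) for \(v\ge x\). For every \(v\in[0,1]\), the expected number of polls is at most
\[
Cu_x+C\pi(v)\frac{\ln(1/\eta)}{\kl(x,\theta)} .
\]
\end{Lemma}

\begin{proof}[Proof of Lemma~\ref{test}]
Put \(\Delta=x-\theta\) and \(y=\theta+\Delta/2\). We claim that
\begin{equation}\label{mid}
\kl(y,\theta)\ge\kl(x,\theta)/16 .
\end{equation}
Both sides are infinite if \(\theta=0\). Otherwise write \(x_s=\theta+s\Delta\), so that \(1-x_s\ge(1-s)/2\). Taylor's formula gives
\[
\kl(x,\theta)=\Delta^2\int_0^1\frac{(1-s)\,ds}{x_s(1-x_s)}\le2\Delta^2\int_0^1\frac{ds}{x_s},
\qquad
\kl(y,\theta)\ge\frac{\Delta^2}4\int_0^1\frac{1-s}{x_s}\,ds .
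\]
Since \(1-s\) and \(1/x_s\) both decrease, the last integral is at least \(\frac12\int_0^1ds/x_s\). This proves (\ref{mid}).

Let \(m_i=2^i\lceil256u_x\rceil\) and \(\epsilon_i=2^{-i/2}\Delta/4\). Let \(K\ge0\) be the least integer with \(m_K\kl(y,\theta)\ge\ln(1/\eta)\). The test has stages \(0,\ldots,K\). Stage \(i\) makes \(m_i\) new polls, and is passed if their mean is at least \(y+\epsilon_i\). The test ends in failure as soon as a stage is failed. Write \(\pi_i\) for the probability of passing stage \(i\) once it is reached.

If \(v\le\theta\), then \(\pi_K\le\eta\) by the Chernoff bound. If \(v\le x\), the mean in stage \(i\) has variance at most \(x/m_i\le\epsilon_i^2/16\). For \(v=x\), Chebyshev's inequality gives \(1-\pi_i\le2^{-i}/16\). By monotonicity the same holds for \(v\ge x\), and so \(\pi(v)\ge7/8\) for these \(v\).

The same variance bound, together with monotonicity, shows that for every \(v\),
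\[
\pi_i\le\tfrac14\ \text{ if }v-y\le\tfrac12\epsilon_i,\qquad
\pi_i\ge\tfrac34\ \text{ if }v-y\ge\tfrac32\epsilon_i .
\]
The first condition holds on an initial run of stages and the second on a final run. Either run may be empty, and at most four stages lie between them.

Put \(d_i=m_i\prod_{j<i}\pi_j\) for \(0\le i\le K+1\), so that \(d_{i+1}=2\pi_id_i\). The expected number of polls is \(\sum_{i\le K}d_i\). The initial run contributes at most \(2d_0\), the middle stages at most \(15d_0\), and the final run at most \(2d_{K+1}=4m_K\pi(v)\). Finally, \(d_0=m_0\le257u_x\) because \(u_x\ge1\), and \(m_K\le m_0+32\ln(1/\eta)/\kl(x,\theta)\) by (\ref{mid}).
\end{proof}

\section{Proof of Theorem~\ref{main}}\label{pf}
Write \(\Psi=\Psi(p,\alpha)\) and \(L=\ln(1/\alpha)\). Parts \((i)\) and \((ii)\) together imply (\ref{maineq}).

\subsection*{Proof of part \((i)\)}
Take an \(\alpha\)-reliable scheme, let it keep polling arbitrarily after the alarm, and make it symmetric. It remains reliable, and \(\PP_p(T\le t)\) is now the permutation average in \((i)\). Let \(t=\lfloor\epsilon\Psi\rfloor\), where \(\epsilon\in(0,1)\) is a small absolute constant. We show that \(\PP_p(T\le t)\le1/2\). All laws below refer to the first \(t\) slots, and \(\TV\) is total variation distance.

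Call detector \(i\) \emph{strong} if \(p_i>\theta\) and \(\kl(p_i,\theta)\ge2L/\Psi\). By (\ref{Psi}),
\begin{equation}\label{strong}
\Sigma(p_i)\le2W_{\ell(p_i)}/\Psi\qquad\text{for every strong }i .
\end{equation}
Let \(q\) be \(p\) with all strong entries replaced by \(\theta\). It has the same quantities \(W_R\) as \(p\).

Let \(q^0_i=q_i\wedge\theta\). The Kullback--Leibler divergence of \(\PP_q\) from \(\PP_{q^0}\) is at most \(2Lt/\Psi\le2\epsilon L\), while \(\PP_{q^0}(T\le t)\le\alpha\). Moreover, \(\kl(1/3,\alpha)\ge cL\) for \(\alpha\le1/4\). For small \(\epsilon\), the data processing inequality therefore gives
\begin{equation}\label{third}
\PP_q(T\le t)\le1/3 .
\end{equation}

It remains to restore the strong detectors. Call a strong detector \emph{loud} if its level is \(1\) and \emph{faint} otherwise. Let \(F\) be the set of faint detectors and \(k=\#F\). If \(k=0\), set \(\QQ_2=\PP_q\) and go directly to Step 4.

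Otherwise \(\theta>0\). Write the faint values as \(\theta(1+\gamma_j)\), where \(\gamma_1\ge\cdots\ge\gamma_k>0\). Their levels satisfy \(2\le\ell_1\le\cdots\le\ell_k\). With \(\omega=2/(\theta\Psi)\), inequality (\ref{strong}) yields
\begin{equation}\label{rank}
j\le\omega W_{\ell_j}\qquad(1\le j\le k).
\end{equation}

\medskip\noindent\emph{Step 1: one estimate for all levels.}
Under \(\PP_q\), the pairs \((N_i,V_i)\), \(i\in F\), have the same law. Fix \(z\in F\) and put
\[
\Phi_j=\begin{cases}1&\text{if }V_z\ge4^{\ell_j},\\ 4^{-\ell_j}\theta N_z&\text{otherwise},\end{cases}
\qquad Y=\max_{j\le k}\,j\Phi_j .
\]
Lemma~\ref{key} applies with \(R^*=\ell_k\), since the entries of \(q\) above \(\theta\) are smaller than all strong values.

Suppose first that \(V_z\ge16\). By (\ref{rank}) and Lemma~\ref{Wlem}, we have \(j\Phi_j\le\omega W_\rho\) when \(\ell_j\le\rho\). When \(\ell_j>\rho\), we have \(V_z<4^{\rho+1}\), and so
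\[
j\Phi_j\le\omega W_{\ell_j}4^{\rho+1-\ell_j}\le20\,\omega W_\rho .
\]
If instead \(V_z<16\), then \(W_{\ell_j}\le5n4^{\ell_j}\) gives \(j\Phi_j\le5\omega n\theta N_z\le80\omega n(\theta N_z\wedge1)\). By Lemma~\ref{key},
\begin{equation}\label{EY}
\EE_qY\le C\omega\theta t\le C\epsilon .
\end{equation}
The indices \(j\) with \(V_z\ge4^{\ell_j}\) form an initial segment, so their number is at most \(Y\).

\medskip\noindent\emph{Step 2: hiding the largest faint values.}
Restoring the faint values at fixed positions would lead to the sum \(\sum_j\Phi_j\), which may be as large as \(Y\sum_j1/j\). We avoid this logarithm by choosing the positions at random.

Let \(k'=\lfloor k/16\rfloor\) and \(b_j=\lceil\sqrt{k/j}\,\rceil\). Then
\begin{equation}\label{blocks}
\sum_{j\le k'}b_j\le4\sqrt{kk'}\le k,\qquad\sum_{j\le k'}\frac1{jb_j}\le1 .
\end{equation}
Fix disjoint sets \(B_j\subseteq F\) of sizes \(b_j\), for \(j\le k'\). Independently for each \(j\), choose a uniform element of \(B_j\) and raise its value from \(\theta\) to \(\theta(1+\gamma_j)\). Let \(\QQ_1\) be the resulting mixture of laws. Its density with respect to \(\PP_q\) is
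\[
\prod_{j\le k'}Z_j,\qquad Z_j=\frac1{b_j}\sum_{i\in B_j}\Lambda_i(\gamma_j,N_i).
\]

Define \(\bar Z_j\) in the same way, but freeze the term of detector \(i\) when its depth first reaches \(4^{\ell_j}\). By (\ref{box}), every term of \(\bar Z_j\) lies in \([e^{-80},e^{80}]\). As functions of the time slot, the \(\bar Z_j\) are \(\PP_q\)-martingales of mean \(1\). So is \(\bar Z=\prod_j\bar Z_j\), because a poll changes at most one factor.

A poll of an unfrozen detector in \(B_j\) changes \(\bar Z_j\) by an amount of conditional variance at most \(C\gamma_j^2\theta/b_j^2\). Each detector in \(B_j\) has at most \(2\cdot4^{\ell_j}\theta^{-1}\EE_q\Phi_j\) such polls in expectation. Since \(\gamma_j\le2^{1-\ell_j}\), it follows that
\[
\EE_q(\bar Z_j-1)^2\le\frac{C\,\EE_q\Phi_j}{b_j}\le\frac{C\,\EE_qY}{jb_j}.
\]
For \(y\ge e^{-80}\) we have \(y-1-\ln y\le C(y-1)^2\). So (\ref{EY}) and (\ref{blocks}) give \(-\EE_q\ln\bar Z\le C\epsilon\). By Pinsker's inequality, \(\EE_q(1-\bar Z)_+\le C\sqrt\epsilon\).

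Let \(\xi_j\) be the fraction of detectors in \(B_j\) that are frozen by time \(t\). Then
\[
Z_j\ge\bar Z_j\,(1-e^{160}\xi_j)_+,\qquad
\sum_j\EE_q\xi_j=\sum_{j\le k'}\PP_q(V_z\ge4^{\ell_j})\le\EE_qY .
\]
Consequently
\begin{equation}\label{TV1}
\TV(\PP_q,\QQ_1)=\EE_q\Big(1-\prod_jZ_j\Big)_+
\le\EE_q(1-\bar Z)_++e^{160}\sum_j\EE_q\xi_j\le C\sqrt\epsilon .
\end{equation}

\medskip\noindent\emph{Step 3: the other faint values.}
In each configuration \(q'\) of the mixture \(\QQ_1\), give the values \(\theta(1+\gamma_j)\), \(j>k'\), to the \(k-k'\) detectors of \(F\) that were not raised, in any fixed order. Call the result \(q''\), and call the new mixture \(\QQ_2\).

Put \(\ell=\ell_{k'+1}\) and \(X=4^{-\ell}\theta\sum_{i\in F}N_i\). Since \(k\le16(k'+1)\),
\[
\EE_q[X\wedge1]\le k\,\EE_q\Phi_{k'+1}\le16\,\EE_qY\le C\epsilon .
\]
By Markov's inequality and (\ref{TV1}), \(\QQ_1(X>\sqrt\epsilon)\le C\sqrt\epsilon\).

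Stop the scheme just before any poll that would make \(X\) exceed \(\sqrt\epsilon\). By (\ref{LR}), each poll in \(F\) adds at most \(32\cdot4^{-\ell}\theta\) to the divergence of \(\PP_{q'}\) from \(\PP_{q''}\). The stopped laws thus have divergence at most \(32\sqrt\epsilon\). Pinsker's inequality gives
\[
\TV(\PP_{q'},\PP_{q''})\le\PP_{q'}(X>\sqrt\epsilon)+4\epsilon^{1/4}.
\]
Averaging over \(q'\) and adding (\ref{TV1}), we obtain
\begin{equation}\label{TV2}
\TV(\PP_q,\QQ_2)\le C\epsilon^{1/4}.
\end{equation}

\medskip\noindent\emph{Step 4: the loud detectors.}
In each configuration of \(\QQ_2\), raise every loud detector \(i\) from \(\theta\) to \(p_i\). Call the new mixture \(\QQ_3\). This can be done by turning each \(0\) of detector \(i\) into a \(1\), independently, with probability \((p_i-\theta)/(1-\theta)\le p_i\). The two runs agree unless an observed \(0\) is changed. Hence
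\[
\TV(\QQ_2,\QQ_3)\le\EE_{\QQ_2}\Big[1\wedge\sum_{i\text{ loud}}p_iN_i\Big]
\le\TV(\PP_q,\QQ_2)+\sum_{i\text{ loud}}p_i\,\EE_q[N_i\wedge(1/p_i)] .
\]
Every loud \(i\) has \(q_i=\theta\) and \(p_i\ge\bar q\). By (\ref{strong}), the loud values have sum at most \(8n/\Psi\). So Lemma~\ref{start} bounds the last sum by \(112\epsilon\).

Together with (\ref{TV2}), this gives \(\TV(\PP_q,\QQ_3)\le C\epsilon^{1/4}\le1/6\) for small \(\epsilon\). Every configuration in \(\QQ_3\) is a permutation of \(p\). By symmetry and (\ref{third}),
\[
\PP_p(T\le t)=\QQ_3(T\le t)\le\tfrac13+\tfrac16=\tfrac12 .
\]
This proves \((i)\) with \(c=\epsilon/2\). \qed

\subsection*{Proof of part \((ii)\)}
The scheme uses a target \(x>\theta\) and a \emph{filter}, both chosen below. A filter makes a bounded number of polls of one detector and then accepts or rejects it. Let \(f(v)\) be its acceptance probability and \(g(v)\) its expected number of polls on a detector of probability \(v\).

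The scheme runs in trials, each of which uses only new polls. A trial picks a uniformly random detector and applies the filter. An accepted detector is given the test of Lemma~\ref{test}. The \(j\)th test performed uses \(\eta=\alpha/(j(j+1))\). When a test is passed, the scheme raises the alarm and names that detector. Under any configuration, the probability of naming a detector whose value is at most \(\theta\) is bounded by \(\sum_j\alpha/(j(j+1))=\alpha\).

Now let the configuration be any permutation of \(p\). Given the past, a trial ends in an alarm with probability at least \(\frac7{8n}\sum_{i:\,p_i\ge x}f(p_i)\). The expected number \(\tau\) of trials is at most the reciprocal of this number. By Wald's identity, the filters take expected time \(\frac\tau n\sum_ig(p_i)\), and the number \(\nu\) of tests satisfies \(\EE\nu=\frac\tau n\sum_if(p_i)\).

Only the last test is passed. Summing the bound of Lemma~\ref{test} over the tests, we see that they take expected time at most
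\[
Cu_x\EE\nu+C\,\frac{L+\EE\ln(\nu(\nu+1))}{\kl(x,\theta)}\le Cu_x\EE\nu+\frac{CL}{\kl(x,\theta)} .
\]
Here we used \(\ln(\nu(\nu+1))\le2\nu\) and the bound \(1/\kl(x,\theta)\le2u_x\) from (\ref{klb}). Altogether,
\begin{equation}\label{ub}
\EE_{\sigma p}T\le C\,\frac{\sum_i\big(g(p_i)+u_xf(p_i)\big)}{\sum_{i:\,p_i\ge x}f(p_i)}+\frac{CL}{\kl(x,\theta)} .
\end{equation}

Let \(x^*\) attain the minimum in (\ref{Psi}), and put \(R=\ell(x^*)\) and \(\Sigma^*=\Sigma(x^*)\). It suffices to choose \(x\ge x^*\) and a filter for which the first fraction in (\ref{ub}) is at most \(CW_R/\Sigma^*\).

\medskip\noindent\emph{Case 1: detectors of level \(1\) contribute at least half of \(\Sigma^*\).}
Among the values of these detectors, let \(x\) be the smallest that is at least \(\Sigma^*/(4n)\). The smaller values have sum at most \(\Sigma^*/4\). Hence \(x\) exists and \(\Sigma(x)\ge\Sigma^*/4\). Since \(x>3\theta/2\), we have \(u_x\le9/x\le36n/\Sigma^*\).

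The filter makes one poll and accepts on a \(1\), so that \(g=1\) and \(f(v)=v\). A detector with \(p_i<x\) has \(u_xp_i\le9\). The fraction in (\ref{ub}) is therefore at most
\[
\frac{10n}{\Sigma(x)}+u_x\le\frac{76n}{\Sigma^*}\le\frac{19W_R}{\Sigma^*}.
\]

\medskip\noindent\emph{Case 2: they contribute less than half.}
Now \(\theta>0\) and \(R\ge2\). Take \(x=x^*\), so that \(u_x\le2\cdot4^R/\theta\). Values of level at least \(2\) do not exceed \(3\theta/2\). So at least \(\Sigma^*/(3\theta)\) detectors have \(p_i\ge x\).

For \(1\le r\le R\), put
\[
\mu_r=\min_{r':\ h_{r'}^R>0}\Big\{\ln\frac{eH_R}{h_{r'}^R}+|r-r'|\Big\}.
\]
These numbers satisfy
\begin{equation}\label{mu}
\mu_r\ge1,\qquad|\mu_r-\mu_{r'}|\le|r-r'|,\qquad\sum_rh_r^R\mu_r\le W_R ,
\end{equation}
and also \(\sum_re^{-\mu_r}\le e^{-1}\sum_{j\in\mathbb Z}e^{-|j|}<1\).

The filter has stages \(r=1,\ldots,R-1\). Stage \(r\) makes \(\lceil16\cdot4^r\mu_r/\theta\rceil\) new polls, and rejects if their mean is at most \(\theta(1-2^{-r-1})\). A detector that survives all stages is accepted.

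By the Chernoff bound and (\ref{klb}), a detector with \(v\ge\theta\) is rejected at stage \(r\) with probability at most \(e^{-2\mu_r}\). Hence \(f(v)\ge1/2\) for \(v\ge\theta\), and the denominator in (\ref{ub}) is at least \(\Sigma^*/(6\theta)\).

A detector in class \(\ell<R\) lies at least \(2^{-\ell-1}\theta\) below the threshold of each stage \(r\ge\ell\). By the same bounds, it survives such a stage with probability at most \(\exp(-2\cdot4^{r-\ell})\). Regard \(u_x\) as the cost of an additional stage \(R\). For a detector \(i\) in any class \(\ell\le R\), we then get from (\ref{mu}) that
\[
g(p_i)+u_xf(p_i)\le\frac C\theta\Big(\sum_{r\le\ell}4^r\mu_r+\sum_{\ell<r\le R}4^r\mu_r\,e^{-2\cdot4^{r-1-\ell}}\Big)
\le\frac{C\,4^\ell\mu_\ell}\theta .
\]
Thus the numerator in (\ref{ub}) is at most \(CW_R/\theta\), and the fraction is at most \(CW_R/\Sigma^*\). This proves \((ii)\) and Theorem~\ref{main}. \qed

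\subsection*{Consequences}

\begin{proof}[Proof of Corollary~\ref{iid}]
The empirical frequencies of \(P_1,\ldots,P_n\) converge almost surely to those of \(G\). The quantity \(\Psi\) is continuous in the frequencies as long as they are all positive. The first claim thus follows from Theorem~\ref{main}.

The choice of \(x\) and of the filter above used only the frequencies, so it can be made for \(G\). For this fixed choice, the right side of (\ref{ub}) converges almost surely to its value at \(G\), which is at most \(C\Psi(G,\alpha)\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{half}]
For \(\theta=1/2\) and \(x\ne1/2\), both \(4^{-\ell(x)}\) and \(\kl(x,1/2)\) are of order \((x-1/2)^2\). Also \(\Sigma(p_j)\asymp j\) when \(\Delta_j>0\) and \(j\) is the last index with value \(p_j\). Hence \(\Psi_0\) has the same order as (\ref{Psi}) with \(H\) in place of \(W\). Since \(W_R\ge H_R\), the lower bound follows. If no \(p_i\) is below \(1/2\), then \(W_R=H_R=4^Rn\), which gives (\ref{nobelow}).

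For the upper bound, take \(w_r=\frac12(R-r+1)^{-2}\) in (\ref{var}). The classes with \(R-r\le\log_2n\) contribute at most \(CH_R\ln\ln(n+16)\). The others have \(h_r^R\le n4^r\le2^{r-R}4^R\), and contribute at most \(C4^R\). Class \(R\) contains detector \(1\), so \(4^R\le H_R\).

Finally, take one detector of level \(R\) above \(1/2\), and \(4^{R-r}\) detectors of level \(r\) below \(1/2\) for each \(r<R\). Then \(n\asymp4^R\), \(H_R=R4^R\) and \(W_R=(1+\ln R)H_R\). For \(\alpha=1/4\) and \(R\to\infty\), this gives \(\Psi\asymp\Psi_0\ln\ln n\).
\end{proof}

We close with the reduction to 1-identification, for Bernoulli arms, \(0<\theta\le1/2\) and \(\alpha\le1/4\). An algorithm is \emph{\(\alpha\)-correct} if it gives a right answer with probability at least \(1-\alpha\) on every instance with \(\max_iq_i\ne\theta\). A right answer is an arm with \(q_i\ge\theta\) when \(\max_iq_i>\theta\), and is ``none'' when \(\max_iq_i<\theta\).

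Treat the output of an arm as an alarm. Since \(\PP_q(T\le t)\) is continuous in \(q\), this turns an \(\alpha\)-correct algorithm into an \(\alpha\)-reliable scheme. By part \((i)\), on a random permutation of \(p\) the algorithm stops by time \(2c\Psi\) with probability at most \(1/2+\alpha\le3/4\).

Conversely, alternate the polls of the scheme of part \((ii)\), run with \(\alpha/2\), with those of any \(\alpha/2\)-correct algorithm, and return the first answer given. The result is \(\alpha\)-correct and takes expected time at most \(C\Psi\) on every permutation of \(p\). Hence, whenever \(\max_ip_i>\theta\), the least permutation-averaged sample complexity of an \(\alpha\)-correct algorithm on \(p\) is also of order \(\Psi(p,\alpha)\).

\end{document}
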